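# The Running Time of Scaled Stationarity under Bound Constraints: The Cube Root Is the Critical Affine Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hessian is Lipschitz, $O(\epsilon^{-3/2})$ evaluations suffice to find an approximate KKT point under bound constraints. The methods that attain this rate with tractable iterations, however, first multiply the gradient by a power $\alpha$ of the distance to the bounds. We determine what each power costs in running time, up to factors polynomial in the dimension and the cost of an evaluation. Let $\omega\in[0,1]$ be the best exponent with which a general local search problem with $N$ objective values can be solved. We prove that the time exponent of $\alpha$-scaled second-order stationarity is exactly
$$\omega\cdot\max\{3/2,\ 2/(1+\alpha)\}.$$
The upper bound comes from a homogeneous second-order method that solves one eigenvalue problem per iteration. For $\alpha\le1/3$ the lower bound holds for explicit quadratic programs. Thus, unless all local search can be polynomially accelerated, the rate $\epsilon^{-3/2}$ is achievable precisely when $\alpha\ge1/3$. Under a corresponding hypothesis for verifiable lines, the same holds for first-order points, and the $\epsilon^{-2}$ running time of gradient projection is optimal for the unscaled KKT residual.

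## 1. Introduction

We study the bound-constrained problem
$$\text{minimise } f(x)\quad\text{subject to } x\in[0,1]^n,\tag{1}$$
where $f$ may be nonconvex and has gradient $g$ and Lipschitz Hessian $H$.

Without bounds, cubic regularisation (Nesterov and Polyak 2006) and the homogeneous second-order descent method (Zhang et al. 2025) find a second-order stationary point in $O(\epsilon^{-3/2})$ iterations, each of polynomial cost. With bounds, the literature divides in two.

One line keeps the usual criticality measures and counts evaluations (Cartis et al. 2012; Birgin and Martínez 2018; Birgin et al. 2025). It obtains the exponent $3/2$, but does not charge for its nonconvex constrained subproblems.

The other line uses linear systems or eigenvalue problems, and multiplies $g_i$ by a power $v_i^\alpha$ of a distance $v_i$ to the bounds. Variants of the power $\alpha=1$ appear in Bian et al. (2015), Haeser et al. (2019), O'Neill and Wright (2021), Xie and Wright (2021), and He and Lu (2023). Pei et al. (2026), the starting point of this work, combine the homogeneous model with the stronger measure $\alpha=1/2$ of Coleman and Li (1996). They assume that the iterates stay in a compact subset of the interior. The unscaled KKT conditions correspond to $\alpha=0$.

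Is the scaling necessary, and how far can $\alpha$ be lowered? Oracle bounds cannot answer this. The $\Omega(\epsilon^{-2})$ bound of arXiv:2612.32206 counts first-order queries to a quadratic, which a single Hessian evaluation reveals completely. Completeness results for first- and second-order points (Fearnley et al. 2023, 2024; Kontogiannis et al. 2024), and hardness of model steps (arXiv:2612.28880), are evidence against polynomial-time solvability. Separating $\epsilon^{-3/2}$ from $\epsilon^{-2}$ requires a reduction that loses nothing in the exponent.

We give such a reduction. Put
$$\gamma(\alpha)=\max\{3/2,\ 2/(1+\alpha)\}.$$
The paper makes three contributions.

- We give a method that finds an $\alpha$-scaled second-order point with $O(n^{4/3}\epsilon^{-\gamma(\alpha)})$ eigenvalue problems (Theorem 1). In particular, the exponent $3/2$ persists down to $\alpha=1/3$.
- We encode any local search problem with $N$ objective values in a quadratic program of polynomial size, at accuracy essentially $N^{-1/2}$ (Theorem 3). A smooth encoding works at accuracy essentially $N^{-2/3}$ (Theorem 2).
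- We deduce that the optimal time exponent for second-order points is $\omega\gamma(\alpha)$. For first-order points it lies between $\omega_1\gamma(\alpha)$ and $\omega\gamma(\alpha)$, where $\omega_1$ is the exponent of following a verifiable line (Theorem 4).

These statements are unconditional and cover all algorithms, including those that inspect the code of $f$. We do not prove the expected equalities $\omega_1=\omega=1$, which would imply $\mathrm P\ne\mathrm{NP}$. Section 5.1 recalls the evidence for them.

Section 2 develops the algorithm, and Sections 3 and 4 analyse it. Section 5 proves the lower bounds and the exact exponent.

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean or spectral, and $[a;b]$ denotes concatenation. We write $\partial_e$ and $\partial_e^2$ for the first and second derivatives in direction $e$. The number $\alpha\in[0,1]$ is a fixed rational, $0<\epsilon\le1/2$, and $0^0=0$. We normalise $f$ as follows.

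**(A)** On $[0,1]^n$, we have $|f|\le1$, $\|H\|\le1$ and $\|H(x)-H(y)\|\le\|x-y\|$.

## 2. Development of the algorithm

**Definition 1.** Let $v_i=x_i$ if $g_i(x)\ge0$, and $v_i=1-x_i$ otherwise. Put $V=\operatorname{diag}(v)$. A point $x\in[0,1]^n$ is an *$(\alpha,\epsilon)$-first-order point* if $\|V^\alpha g\|\le\epsilon$. It is an *$(\alpha,\epsilon)$-second-order point* if, in addition, on the coordinates with $v_i>0$,
$$V^\alpha\big(H+\operatorname{diag}(|g_i|/v_i)\big)V^\alpha\succeq-\sqrt\epsilon\,I.$$

For $\alpha=1/2$ these are the conditions on $\overline g$ and $\overline B$ in Pei et al. (2026). Note also that $\min\{v_i,|g_i|\}$ is the absolute value of the $i$th component of the projected gradient residual.

Let $b$ be the largest power of two with $b\le1/32$ and $6\sqrt n\,b^{6/\gamma(\alpha)}\le\epsilon$. Put $\Delta=b^2/64$ and
$$F(x)=f(x)+\sum_i\phi(x_i),\qquad \phi(t)=-\tfrac32b^4\big[(t+b^3)^{2/3}+(1-t+b^3)^{2/3}\big].$$
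The term $\phi$ repels the iterates from the bounds with a finite force. Bounds can therefore become active, and we treat them by an active-set rule.

Call $i$ *free* if $0<x_i<1$, and let $a_i=\min\{x_i,1-x_i\}+b^3$. On the free coordinates define
$$\Sigma=\operatorname{diag}\big(\min\{1,a_i^{2/3}/b\}\big),\qquad \hat g=\Sigma\nabla F(x),\qquad \hat B=\Sigma\nabla^2F(x)\Sigma.$$
The step comes from the homogeneous model of Zhang et al. (2025).

**Algorithm 1.** Start at any $x\in[0,1]^n$ and repeat the following.

1. Compute a unit leftmost eigenvector $[s;t]$, with $t\ge0$, of $\begin{bmatrix}\hat B&\hat g\\ \hat g^T&-2\Delta\end{bmatrix}$.
2. If $\|s\|\le\Delta t$ (the *small case*), set $p=s/t$. Otherwise (the *large case*), set $p=\Delta s/\|s\|$.
3. Move the free coordinates to $x+\tau\Sigma p$, with the largest feasible $\tau\le1$.
4. In the small case, if the free set has not changed, look for an active coordinate along which the inward derivative of $F$ is below $-b^3/2$. If there is one, move it inward by $b^3/4$. If there is none, return $x$.

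## 3. Preliminary results

**Lemma 1.** At each coordinate,
$$|\phi'|\le b^4a_i^{-1/3},\qquad 0\le\phi''\le\tfrac13b^4a_i^{-4/3}+b^4\le1,\qquad \Sigma_{ii}\ge a_i^{1/3}.$$
If $a_i\le1/128$, the derivative of $\phi$ away from the nearest bound is at most $-\frac34b^4a_i^{-1/3}$. On the feasible steps with $\|p\|\le\Delta$, each $a_i$ changes by at most $a_i/64$, and $p\mapsto F(x+\Sigma p)$ has a $2$-Lipschitz Hessian.

*Proof.* The first claims follow by differentiation, since $b^3\le a_i\le1$ and the farther bound is at distance at least $1/2$. Next, $|\Sigma_{ii}p_i|\le ba_i^{2/3}/64\le a_i/64$. Along such a step,
$$\Sigma_{ii}^3|\phi'''|\le\frac{a_i^2}{b^3}\cdot\frac49b^4\Big(\frac{63}{64}a_i\Big)^{-7/3}\le1.$$
The function $f$ contributes at most $1$ to the Lipschitz constant. ∎

**Lemma 2.** If $-\theta$ is the eigenvalue in step 1, then
$$\theta\ge2\Delta,\quad \hat B+\theta I\succeq0,\quad(\hat B+\theta I)s=-t\hat g,\quad \hat g^Ts=t(2\Delta-\theta)\le0.\tag2$$

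*Proof.* The homogeneous matrix plus $\theta I$ is positive semidefinite, and so are its diagonal blocks. The two equations are the eigenvector equation. ∎

## 4. Global convergence

### 4.1 Iterations that do not terminate

Let $\Psi(x)=F(x)+\Delta^3\cdot\#\{\text{free coordinates of }x\}$.

**Lemma 3.** Every iteration that does not terminate decreases $\Psi$ by at least $\frac23\Delta^3$.

*Proof.* The scaled displacement in step 3 is $d=\lambda s$, where $\lambda\ge0$, $\lambda t\le1$ and $\|d\|\le\Delta$. By (2),
$$\hat g^Td+\tfrac12d^T\hat Bd=\lambda(1-\lambda t/2)\hat g^Ts-\tfrac\theta2\|d\|^2\le-\Delta\|d\|^2.$$
By Lemma 1, step 3 decreases $F$ by at least $\frac23\Delta\|d\|^2$.

If the free set shrinks, $\Psi$ falls by at least $\Delta^3$. Otherwise $\tau=1$, and in the large case $\|d\|=\Delta$, which suffices. In the remaining case step 4 releases a coordinate. As $\|\nabla^2F\|\le2$, this decreases $\Psi$ by at least $b^6/8-b^6/16-\Delta^3\ge\Delta^3$. ∎

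### 4.2 The terminating iteration

**Lemma 4.** The returned point is an $(\alpha,\epsilon)$-second-order point.

*Proof.* The last step is the full step $p=s/t$. By (2),
$$\theta-2\Delta=p^T(\hat B+\theta I)p\le(2+\theta)\Delta^2,$$
so $\theta\le3\Delta$. Also $\hat g+\hat Bp=-\theta p$. At the returned point, Lemma 1 therefore gives $\|\Sigma\nabla F\|\le4\Delta^2$ and $\Sigma\nabla^2F\Sigma\succeq-5\Delta I$ on the free coordinates. Updating $a_i$ to that point, we obtain
$$|g_i+\phi'(x_i)|\le10^{-3}b^4a_i^{-1/3},\qquad H\succeq-\operatorname{diag}\big(\tfrac5{12}b^4a_i^{-4/3}+b^4+\tfrac1{12}b^2\big).\tag3$$

There are three kinds of coordinates.

- If $i$ is active, the inward derivative of $f$ is at least $\frac34b^3-\frac12b^3>0$. Hence $v_i=0$.
- If $i$ is free and $a_i\le1/128$, then $-g_i$ points to the nearest bound and $\frac12\le|g_i|a_i^{1/3}/b^4\le2$. Thus $v_i\le a_i$, and
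$$v_i^\alpha|g_i|\le2b^{3+3\min\{\alpha,1/3\}}=2b^{6/\gamma(\alpha)},\qquad |g_i|/v_i\ge\tfrac12b^4a_i^{-4/3}.$$
- If $i$ is free and $a_i>1/128$, then $|g_i|\le6b^4$ and $\frac5{12}b^4a_i^{-4/3}\le270b^4$.

It follows that $\|V^\alpha g\|\le6\sqrt n\,b^{6/\gamma(\alpha)}\le\epsilon$. By (3), $H+\operatorname{diag}(|g_i|/v_i)\succeq-b^2I$ on the free coordinates. Finally, $b^2\le\sqrt\epsilon$ and $v_i\le1$. ∎

### 4.3 The iteration bound

**Theorem 1.** Under (A), Algorithm 1 returns an $(\alpha,\epsilon)$-second-order point in $O(n^{4/3}\epsilon^{-\gamma(\alpha)})$ iterations. It can be run on iterates with $O(\log(n/\epsilon))$ bits per coordinate, in polynomial time per iteration, so that each nonterminal iteration decreases $\Psi$ by at least $\Delta^3/2$.

*Proof.* The range of $\Psi$ has length $O(1+nb^4)$, and $b^{-6}=O((\sqrt n/\epsilon)^{\gamma(\alpha)})$. Lemmas 3 and 4 give the iteration bound.

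For finite precision, compute the derivatives, the relations (2) and the new point to accuracy $\xi$. An approximate symmetric eigenpair costs time polynomial in $n$ and $\log(1/\xi)$. Put a blocking coordinate exactly on its bound, and compare free sets after rounding. In the proofs above, $\lambda\le2$, $\Sigma\succeq bI$, $\|\hat B\|\le2$, and $\|\hat g\|,\theta=O(\sqrt n)$. Each estimate therefore changes by at most $(n/b)^{O(1)}\xi$. The slack in the constants absorbs this for $\xi=(b/n)^{O(1)}$. ∎

## 5. Lower bounds and the exact exponent

### 5.1 Local search

Fix either deterministic or bounded-error randomised computation. All our reductions are deterministic.

**Definition 2.** A *line instance* consists of an integer $N\ge2$, a string $s_0$, and Boolean circuits of total size $S\ge\log_2N$. For a time $t$ and a string $s$, the circuits decide whether $(t,s)$ is *valid* and compute a string $\operatorname{next}(t,s)$. The pair $(0,s_0)$ is valid, and pairs with $t\ge N$ are invalid.

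A *sink* is a valid pair $(t,s)$ for which $(t+1,\operatorname{next}(t,s))$ is invalid. A *collision* consists of two distinct valid pairs with the same time.

Let $\omega$ be the infimum of the $a\ge0$ for which a sink can be found in time $N^aS^{O(1)}$. Define $\omega_1$ likewise, with either a sink or a collision accepted.

Walking from $s_0$ shows that $\omega_1\le\omega\le1$. Finding a sink is general local search in the sense of Johnson et al. (1988). Given a neighbour map and an objective $\pi$ with values in $\{0,\dots,N-1\}$, declare $(t,s)$ valid when $\pi(s)\ge t$. A sink is then a local maximum. Conversely, give valid pairs the value $t+1$, and give invalid pairs the value $0$ and the neighbour $(0,s_0)$.

The problem defining $\omega_1$ is a total version of Sink-of-Verifiable-Line (Bitansky et al. 2015; Choudhuri et al. 2019). With black-box circuits, a line of long random labels needs $\Omega(N)$ queries. Moreover, $\omega_1<1$ would break every continuous verifiable delay function (Ephraim et al. 2020). For $N$ a large power of the security parameter, it would let one either forge a valid state or reach the last state in time $N^{1-\Omega(1)}$.

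**Definition 3.** Let $f$ satisfy (A) and be given by a circuit of size $S$ that evaluates $f,g,H$ with $C_0\lceil\log_2(2n/\epsilon)\rceil$ bits of input and output precision. Here $C_0$ is an absolute constant large enough for Theorem 1. Let $\beta_1(\alpha)$ be the infimum of the $\beta\ge0$ for which an $(\alpha,\epsilon)$-first-order point can be found in time $\epsilon^{-\beta}S^{O(1)}$. Define $\beta_2(\alpha)$ likewise for second-order points.

We first make the circuits shallow.

**Lemma 5.** A line instance determines a set of valid *words* in $\{\pm1\}^m$, an integer *stamp* on words, and a successor map, with the following properties for some $m,M=S^{O(1)}$.

1. A known valid word has stamp $0$, and all valid words have stamp below $MN$. A valid successor of a valid word has the next stamp.
2. A valid word with an invalid successor gives a sink. Two distinct valid words with equal stamps give a collision.
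3. Validity, the successor, and each relation "the stamps differ by a given integer" have constant-depth circuits of size $S^{O(1)}$ with unbounded fan-in.

*Proof.* Take a circuit of fan-in two that maps $(t,s)$ to its validity bit and to $(t+1,\operatorname{next}(t,s))$. Order its $M$ wires topologically, padding so that $M$ is a power of two.

A word is a triple $(A,i,A')$, where $A,A'$ are wire assignments and $0\le i<M$. It is valid when $A$ is the evaluation on a valid pair $(t,s)$, the first $i$ entries of $A'$ are those of the evaluation on the next pair, and the other entries of $A'$ are zero. Its stamp is $Mt+i$. The successor fills in entry $i+1$ of $A'$. It returns $(A,i+1,A')$ if $i+1<M$, and $(A',0,0)$ otherwise.

A valid word is determined by $(t,s,i)$, which gives properties 1 and 2. Given $i$, each validity check and each successor bit involves $O(1)$ bits. Addition has constant-depth circuits. This proves property 3. ∎

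### 5.2 A multiscale landscape

We store checkpoints of the line at geometrically increasing spacings, as in Bennett (1989) and Hubáček and Yogev (2020). Each level is a gated chain, in the spirit of Carmon et al. (2020). The essential feature is that a level of $J$ steps increases the weight by only $J^{1+1/q}$, for any fixed $q$, and interacts only with adjacent levels. We can then scale each level's variables by a root of its weight, as in the example of Whitney (1935).

An *activation* is a $C^3$ piecewise polynomial with rational data that is constant near $+\infty$ and near $-\infty$. A *network* on an input $y$ has layers of units $w_a=\varphi_a(\ell_a(y,w))$. Here $\varphi_a$ is an activation, and $\ell_a$ is affine in $y$ and the earlier layers. The output is an affine function $\ell_0(y,w)$.

A network has *size at most $P$* if its numbers of inputs and units, and the numerators and denominators of its coefficients, are at most $P$. Our networks have absolutely bounded depth and use a fixed finite set of activations. Their derivatives of order one to three are therefore $P^{O(1)}$.

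Fix activations with the following properties.

- $\operatorname{sg}$ has values in $[-1,1]$ and equals $\operatorname{sign}(u)$ for $|u|\ge1/2$.
- $\psi(u)=(|u|-1)^2$ when $\big||u|-1\big|\le1/2$, and $\psi\ge1/4$ elsewhere.
- $\chi$ is nonincreasing, equals $1$ for $u\le1$, and equals $0$ for $u\ge2$.
- $h$ is nondecreasing, $h'\ge1$ on $[0,3]$, and $h'(u)=(4-u)_+^3$ for $u\ge3$.
- $\operatorname{sq}$ has values in $[0,25]$ and equals $u^2$ on $[-4,4]$.

Also fix an even $C^3$ piecewise polynomial $\kappa$ that vanishes on $[0,3/2]$, is nondecreasing on $[0,\infty)$, and has slope $1$ on $[2,\infty)$. On $[-5,5]$ it agrees with an activation.

Products of bounded quantities are obtained from $\operatorname{sq}$ by rescaling and polarisation. The circuits of Lemma 5 become networks if we read the inputs through $\operatorname{sg}$ and compute OR as $1-\chi(1+\text{sum of bits})$.

**Variables.** Let $J\ge2$, and let $k\ge0$ be least with $J^{k+1}\ge MN$. Level $l\in\{0,\dots,k\}$ has registers $y_{l,0},\dots,y_{l,J}\in\mathbb R^m$. The *word in a register* is its sign vector.

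Let $\operatorname{bad}_{l,j}\in[0,1]$ be the network for the following predicate: the word in $y_{l,j}$ is invalid, or $j\ge1$ and its stamp is not that of $y_{l,j-1}$ plus $J^l$. Define
$$d^0_{l,j}=20\sum_i\psi(y_{l,j,i})+5\operatorname{bad}_{l,j},\qquad c^0_{l,j}=5\sum_{i<j}\big(1-\chi(d^0_{l,i})\big),\qquad A^0_{l,j}=\chi(c^0_{l,j}).$$
The last two are also defined for $j=J+1$. Thus $d^0_{l,j}$ measures the defect of a register, and $A^0_{l,j}$ indicates that all earlier registers are in place.

Let $u_k$ be the initial word. For $l\ge1$, level $l$ hands down its last checkpoint,
$$u_{l-1}=\sum_{j=1}^J(A^0_{l,j}-A^0_{l,j+1})\operatorname{sg}(y_{l,j-1}).$$
Put $d_{l,0}=d^0_{l,0}+2\|\operatorname{sg}(y_{l,0})-u_l\|^2$, and $d_{l,j}=d^0_{l,j}$ for $j\ge1$. Define $c_{l,j}$ and $A_{l,j}$ from $d$ by the formulas above.

Each register has a switch and a target,
$$(a_{l,j},r_{l,j})=\begin{cases}(1,\ u_l),&j=0,\\ (A_{l-1,J+1},\ \operatorname{sg}(y_{l-1,J})),&j\ge1,\ l\ge1,\\ (1,\ \text{successor network applied to }y_{0,j-1}),&j\ge1,\ l=0.\end{cases}$$
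All targets lie in $[-1,1]^m$.

**The function.** For $0<\mu\le1$ and weights $W_l$, set
$$\Gamma_l=\sum_{j=0}^J(A_{l,j}-A_{l,j+1})\,a_{l,j}\Big(\sum_i\operatorname{sq}(y_{l,j,i}-r_{l,j,i})-25m\Big),$$
$$G_l=\sum_{j=0}^Jh(d_{l,j}+c_{l,j})+\sum_{j,i}\kappa(y_{l,j,i})+\mu\Gamma_l,\qquad G=\sum_{l=0}^kW_lG_l.$$
Since $u_{l-1}$ depends only on level $l$, the function $G_l$ involves only levels $l-1,l,l+1$. Apart from the $\kappa$ terms, it is a network of size $(SJ/\mu)^{O(1)}$ when $1/\mu$ is an integer.

Call $e$ a *direction of level $l$* if it is a unit vector supported on one register of that level.

**Lemma 6.** There is an integer $U=S^{O(1)}$, independent of $J$ and $\mu$, such that $|\partial_e\Gamma_l|\le U$ and $|\partial_eG_{l-1}|\le UJ$ for every direction $e$ of level $l$.

*Proof.* At most two of the derivatives $\partial_ed_{l,j}$ are nonzero, and they are $S^{O(1)}$. Hence $j\mapsto\partial_ec_{l,j}$ has size and total variation $S^{O(1)}$. Since $c_{l,j}$ is nondecreasing in $j$, the sequence $\chi'(c_{l,j})$ has total variation $O(1)$. Therefore
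$$\sum_j|\partial_e(A_{l,j}-A_{l,j+1})|\le S^{O(1)}.$$
The differences $A_{l,j}-A_{l,j+1}$ are nonnegative and have sum at most $1$. The same facts hold for $A^0$, so $\|\partial_eu_{l-1}\|\le S^{O(1)}$.

Among the defects of level $l-1$, only $d_{l-1,0}$ varies along $e$. Each $c_{l-1,j}$ and $A_{l-1,j}$ thus has derivative $S^{O(1)}$. The product rule gives both bounds. ∎

Fix an integer $q\ge1$ and choose
$$\mu=\frac1{100U},\qquad J=(10^6U^2)^q,\qquad W_l=\rho^{6l},$$
where $\rho$ is the least integer with $\rho^6\ge10^4U^2J$. Then $\rho^6\le J^{1+1/q}$, so
$$W_k\le(MN)^{1+1/q}.\tag4$$
From now on, the exponents in $S^{O(1)}$ may depend on $q$.

Call $y$ *flat* if $|\partial_eG(y)|\le\mu W_l/100$ for every $l$ and every direction $e$ of level $l$. Call it *stable* if it is flat and also $\partial_e^2G(y)\ge-\mu W_l$ for all these directions.

**Lemma 7.**

1. If a coordinate $y_i$ of level $l$ has $|y_i|\ge2$, then $\operatorname{sign}(y_i)\partial_iG\ge W_l/2$.
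2. At a flat point, the words in the registers and their successors exhibit a sink or a collision. At a stable point they exhibit a sink.

*Proof.* Along a direction of level $l$, Lemma 6 bounds the derivative of $W_{l-1}G_{l-1}$ by $\mu W_l/100$, and that of $\mu W_l\Gamma_l$ by $W_l/100$. The function $G_{l+1}$ depends on level $l$ only through a term $A_{l,J+1}K$. Here $K\le0$, and $K$ depends on level $l$ only through $\operatorname{sg}(y_{l,J})$.

If $|y_i|\ge2$, its register has defect at least $5$. The $h$ terms are then locally independent of $y_i$, and $A_{l,J+1}$ vanishes locally. The $\kappa$ term has slope $\operatorname{sign}(y_i)$. This proves part 1.

Now let $y$ be flat, so that $\|y\|_\infty<2$. Suppose that $u_l$ is a valid word, with stamp $t_l$. Let $j_l$ be the first index $j$ with $d_{l,j}\ge1/2$, or $J+1$ if there is none. By induction on $i$, each register $i<j_l$ holds a valid word of stamp $t_l+iJ^l$, and $c_{l,j_l}=0$.

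In Steps 1 and 2, assume $j=j_l\le J$, and write $z=y_{l,j}$ and $d=d_{l,j}$. If $d<5$, then $\hat z=\operatorname{sg}(z)$ is locally constant and is a valid word of stamp $t_l+jJ^l$. It equals $u_l$ when $j=0$. As $z$ varies locally, $d=20\|z-\hat z\|^2$, the other defects of this level are constant, and $\kappa(z_i)=0$.

*Step 1: we have $d>3$.* Otherwise take $e$ along $z-\hat z$. Then $\partial_ed=\sqrt{80d}\ge6$, and every $c_{l,i}$ is nondecreasing along $e$. The $h$ terms contribute at least $6W_l$ to $\partial_eG$, and $A_{l,J+1}K$ contributes a nonnegative amount. The remaining terms contribute at least $-W_l/50$. This contradicts flatness.

Consequently, near $y$, we have $A_{l,i}=1$ for $i\le j$ and $A_{l,i}=0$ for $i>j$. If $j\ge1$, the same holds for $A^0$. In that case $u_{l-1}$ is locally constant and equals the word in register $j-1$. As a function of $z$, therefore,
$$G/W_l=h(d)+\sum_i\kappa(z_i)+\mu a_{l,j}\|z-r_{l,j}\|^2+\text{constant}.\tag5$$
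When $j=0$, there is in addition a term with gradient norm at most $\mu/100$.

*Step 2: suppose $a_{l,j}=1$ and $r=r_{l,j}$ is a valid word of stamp $t_l+jJ^l$. Then $j\ge1$, there is a collision, and $y$ is not stable.*

If $\|z-r\|<1/2$, then $d=20\|z-r\|^2$. So Step 1 gives $\|z-r\|>1/3$. If $d\ge4$, or if $d<4$ and $\hat z=r$, differentiate (5) along $z-r$. The first two terms have nonnegative derivative, and the third has derivative at least $2\mu/3$. This contradicts flatness.

Hence $3<d<4$ and $\hat z\ne r$. These two words give a collision, and $j\ge1$. Now $\|z-\hat z\|<1/2$ and $\|z-r\|\ge3/2$. Flatness reads
$$\|40h'(d)(z-\hat z)+2\mu(z-r)\|\le\mu/100,$$
which forces $h'(d)\ge\mu/10$. On $[3,4]$ we have $h''\le-3h'$. For $e$ along $z-\hat z$, it follows that
$$\partial_e^2G/W_l=80d\,h''(d)+40h'(d)+2\mu\le-680h'(d)+2\mu<-\mu.$$

*Step 3: descent through the levels.* The word $u_k$ is valid, and $j_k\le J$ because no valid word has stamp $J^{k+1}$. Suppose $u_l$ is valid and $j_l\le J$. Step 2 excludes $j_l=0$.

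If $l\ge1$, then $u_{l-1}$ is valid, with stamp $t_l+(j_l-1)J^l$. If $j_{l-1}=J+1$, the hypothesis of Step 2 holds at level $l$. Otherwise we descend to level $l-1$.

If we reach $l=0$, consider the successor of the word in register $j_0-1$. If it is invalid, we have a sink. If it is valid, Step 2 applies.

In every case we obtain either a sink, or a collision at a point that is not stable. ∎

**Theorem 2.** For each fixed $q$, a line instance can be mapped in polynomial time to a function $f$ satisfying (A) and an accuracy
$$\epsilon\ge N^{-\frac23(1+1/q)}S^{-O(1)}$$
with the following property, for every $\alpha\in[0,1]$. Each $(\alpha,\epsilon)$-first-order point yields a sink or a collision, and each $(\alpha,\epsilon)$-second-order point yields a sink.

*Proof.* On level $l$, put $x_i=\frac12+\sigma_ly_i$ with $\sigma_l=\frac18(W_l/W_k)^{1/3}$. Adjacent scales differ by the factor $\rho^2=S^{O(1)}$. For $1\le p\le3$, the derivatives of order $p$ of $W_lG_l/W_k$ with respect to $x$ are thus at most $S^{O(1)}\sigma_l^{3-p}$. Its value at the centre is $S^{O(1)}$. Hence $f=G/(PW_k)$ satisfies (A) for some $P=S^{O(1)}$. This function and its derivatives can be evaluated exactly in polynomial time.

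At every point, $v_i\ge1/4$. This is clear if $|y_i|\le2$, and otherwise $-g_i$ points towards the centre by Lemma 7. A first-order point therefore has $\|g\|\le4\epsilon$, and a second-order point also has $H\succeq-32\sqrt\epsilon I$. For a direction of level $l$, these give, respectively,
$$|\partial_eG|/W_l\le P\epsilon W_k^{2/3},\qquad \partial_e^2G/W_l\ge-P\sqrt\epsilon\,W_k^{1/3}.$$
Take $\epsilon=(\mu/(100P))^2W_k^{-2/3}$, and apply Lemma 7 and (4). ∎

### 5.3 From networks to quadratic programs

We now let the bounds supply all the nonlinearity. This removes the third derivative and permits a smaller scale at the fine levels. Penalised gates whose multipliers perform back-propagation were used by Fearnley et al. (2024). The version below loses only polynomial factors and also preserves negative curvature.

For a function $Q$ on a box, call coordinate $i$ *$\tau$-stationary* if $|\partial_iQ|\le\tau$, or if the point is within $\tau$ of the bound towards which $-\partial_iQ$ points. Perturbing the derivative by at most $\xi$ leaves the coordinate $(\tau+\xi)$-stationary.

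**Lemma 8.** There is a constant $c$ with the following property. From a network $G$ of size at most $P\ge2$, one can compute in time $P^{O(1)}$ a quadratic $Q(y,z)$ and a box $Z$ with sides at least $1$. Their dimensions, coefficients and bounds are at most $P^c$. If $\|y\|_\infty\le4$ and each coordinate of $z\in Z$ is $P^{-c}$-stationary, then:

1. $\|\nabla_yQ(y,z)-\nabla G(y)\|\le1/P$.
2. For each unit vector $e$ there is a $\dot z$ with $\|\dot z\|\le P^c$ and $\partial^2_{[e;\dot z]}Q\le\partial_e^2G(y)+1/P$. It is supported on coordinates at distance at least $P^{-c}$ from both bounds.

*Proof.* We choose $K,1/\xi,1/\vartheta,1/\eta$ in this order, each a sufficiently large power of $P$.

*Step 1: penalise the gates.* Treat the units as variables, with $|w_a|\le2+\max_a\|\varphi_a\|_\infty$. Set
$$r_a=w_a-\varphi_a(\ell_a(y,w)),\qquad E(y,w)=\ell_0(y,w)+K\|r\|^2.$$
Suppose every $w_a$ is $\xi$-stationary for $E$. We have
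$$\partial_aE=2Kr_a+\partial_a\ell_0-\sum_{a'\text{ in later layers}}2Kr_{a'}\,\varphi'_{a'}\,\partial_a\ell_{a'}.$$
Work backwards through the layers. Inductively, the terms after $2Kr_a$ are $P^{O(1)}$, independently of $K$. Within distance $1$ of a bound, $|r_a|\ge1$ and $r_a$ has the sign of $w_a$, so $-\partial_aE$ points away from that bound. Hence $|\partial_aE|\le\xi$ and $|r_a|\le P^{O(1)}/K$. In particular, $w_a$ is at distance at least $1$ from its bounds.

Let $\tilde G(y,r)$ be the network with $r_a$ added to unit $a$. Then $\tilde G(y,0)=G(y)$, and its derivatives of order one to three are $P^{O(1)}$. Let $w(t)$ be its unit values at $(y+te,r)$, with $r$ fixed. Both $w'$ and $w''$ are $P^{O(1)}$, independently of $K$. Differentiating $E(y+te,w(t))=\tilde G(y+te,r)+K\|r\|^2$ gives
$$e^T\nabla_yE+w'^T\nabla_wE=\partial_e\tilde G,\qquad \partial^2_{[e;w']}E+w''^T\nabla_wE=\partial_e^2\tilde G.$$
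Thus both conclusions hold for $E$, with error $P^{O(1)}(\xi+1/K)$.

*Step 2: pass to functions of one variable.* Expand $r_a^2$. With $\Phi_a'=\varphi_a$, replace $w_a\varphi_a(\ell_a)$ by
$$\frac{\Phi_a(\ell_a+\vartheta w_a)-\Phi_a(\ell_a)}{\vartheta}=\int_0^1w_a\varphi_a(\ell_a+t\vartheta w_a)\,dt.$$
For small $\vartheta$, this changes the gradient and Hessian of $E$ by at most $\xi/4$. The result is a quadratic plus polynomially many terms $R(u)$, where $u$ is affine in $(y,w)$ and $R$ is a $C^3$ piecewise polynomial.

Write $R(u)=[R(u)-Cu^3]+[-C(-u)^3]$ with $C$ large, and regard the second bracket as a function of $-u$. We may thus assume that $-P^{O(1)}\le R'''\le-1$ in every term.

*Step 3: use the bounds.* Let $u$ range within $[-L,L]$, where $L=P^{O(1)}$ is an integer. Take the grid $t_i=-L+i\eta$ on this interval. Let $T$ be the quadratic Taylor polynomial of $R$ at $t_0$, and put $c_i=(R''(t_{i-1})-R''(t_i))/2\ge\eta/2$. Replace $R(u)$ by
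$$T(u)+\sum_{i\ge1}c_i\big(\zeta_i^2-2\zeta_i(u-t_i)\big),\qquad 0\le\zeta_i\le2L+1.\tag6$$
This defines $Q$, with $z=(w,\zeta)$.

If $\zeta_i$ is $(\eta^2/4)$-stationary, then $|\zeta_i-(u-t_i)_+|\le\eta/4$. The spline $T(u)-\sum_ic_i(u-t_i)_+^2$ has second derivative $R''(t_i)$ on $(t_i,t_{i+1})$. Hence the $u$-derivative of (6) is within $P^{O(1)}\eta$ of $R'(u)$.

Given a direction $\dot u$, set $\dot\zeta_i=\dot u$ when $t_i\le u-\eta$, and $\dot\zeta_i=0$ otherwise. The moving coordinates are at distance at least $\eta/2$ from their bounds. The second derivative of (6) telescopes to $R''(t_*)\dot u^2$, for a grid point $t_*$ within $2\eta$ of $u$.

For small $\eta$, the gradients of $Q$ and $E$ in $(y,w)$ therefore differ by at most $\xi/2$. So Step 1 applies once $c$ is large. Extending $[e;w']$ by these $\dot\zeta$ changes the second derivative by at most $\xi\|[e;w']\|^2$. Both conclusions follow. ∎

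**Theorem 3.** For each fixed $q$, a line instance can be mapped in polynomial time to an explicit rational quadratic $f$ satisfying (A) and a number
$$\delta\ge N^{-\frac12(1+1/q)}S^{-O(1)}$$
with the following properties.

1. Every $x\in[0,1]^n$ with $\max_i\min\{v_i,|g_i|\}\le\delta$ yields a sink or a collision.
2. If $\alpha\le1/3$ and $\epsilon\le\delta^{1+\alpha}$, every $(\alpha,\epsilon)$-second-order point yields a sink.

*Proof.* All parameters below, and their reciprocals, are $S^{O(1)}$, except for the weights, the scales $\sigma_l$ and $\delta$.

*Step 1: a weighted quadratic.* Apply Lemma 8 to each $G_l$, with a size bound $P\ge10^3\rho^6/\mu$. Put $Q=\sum_lW_lQ_l(y,z_l)$, where $\|y\|_\infty\le4$. Assign level $l$ to $z_l$, and write $W_{(i)}$ for the weight of the level of coordinate $i$. Map every side of the box affinely onto $[0,1]$, and call the new variables $\xi$.

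For a sufficiently small $\tau_0$, suppose that each coordinate $i$ is $\tau_0$-stationary for $Q/W_{(i)}$. On level $l$, the errors in Lemma 8 total at most $3\rho^6W_l/P\le\mu W_l/300$. Part 1 of Lemma 7 then excludes $|y_i|\ge2$. So the $y$-derivatives are small, and $y$ is flat.

If $y$ is not stable, part 2 of Lemma 8 gives a level $l$ and a direction $\dot\xi$ with
$$\|\dot\xi\|\le1/\tau_0,\qquad \partial^2_{\dot\xi}Q\le-\mu W_l/2.\tag7$$
This direction is supported on coordinates of levels at most $l+1$ that lie in $[\tau_0,1-\tau_0]$.

*Step 2: transfer to the unit cube.* Choose $P_1\ge1$ so that the absolute coefficients of each affine function $\partial_iQ/W_{(i)}$ sum to at most $P_1$. Let $\Lambda=8P_1^2/\tau_0$. With slack variables $\xi'$, define
$$\hat Q=Q(\xi)+\Lambda\sum_iW_{(i)}e_i^2,\qquad e_i=\xi_i+\xi_i'-1.$$
On level $l$, let the coordinates of $x\in[0,1]^n$ be $\sigma_l\xi_i$ and $\sigma_l\xi_i'$, where $\sigma_l=\frac14(W_l/W_k)^{1/2}$. Thus $\xi_i$ and $\xi_i'$ now range over $[0,1/\sigma_l]\supseteq[0,4]$.

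Each term of $\hat Q$ involves only adjacent levels. So all coefficients of $\hat Q/W_k$, as a polynomial in $x$, are $S^{O(1)}$. Choose $P_2\ge1$ so that $f=\hat Q/(P_2W_k)$ satisfies (A). Put $\delta=W_k^{-1/2}/P_3$, with $P_3$ chosen last.

*Step 3: first-order points.* Under the hypothesis of part 1, each coordinate is $\tau$-stationary for $\hat Q/W_{(i)}$, where $\tau=4P_2/P_3\le\tau_0/4$.

Let $E=\max_i|e_i|$, so that $|\partial_iQ|/W_{(i)}\le P_1(2+E)$. Suppose $E>4P_1/\Lambda$. At a maximising index, the normalised derivatives in both $\xi_i$ and $\xi_i'$ have the sign of $e_i$ and magnitude above $1$. If $e_i>0$, both variables are within $\tau$ of $0$. If $e_i<0$, both are within $\tau$ of their upper bound. Either conclusion contradicts the sign of $e_i$. Hence $P_1E\le\tau_0/2$, and all variables are at most $2$.

No variable is near its upper bound, so
$$2\Lambda e_i\ge-\tau,\qquad \partial_iQ/W_{(i)}+2\Lambda e_i\ge-\tau.$$
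If $\partial_iQ/W_{(i)}>2\tau$, the first inequality and stationarity give $\xi_i\le\tau$. If $\partial_iQ/W_{(i)}<-2\tau$, the second gives $2\Lambda e_i>\tau$. Then $\xi_i'\le\tau$ and $\xi_i\ge1-E-\tau$.

Clipping $\xi$ to $[0,1]$ changes each normalised derivative by at most $P_1E$. The clipped point is therefore $\tau_0$-stationary. By Step 1 its $y$-part is flat, and Lemma 7 proves part 1.

*Step 4: second-order points.* Such a point satisfies the hypothesis of part 1, since $\min\{v_i,|g_i|\}^{1+\alpha}\le\epsilon$. Suppose that $y$ is not stable. Extend the direction in (7) by $\dot\xi'=-\dot\xi$, which leaves the penalty unchanged. The corresponding direction $d$ in $x$ has $\|d\|^2\le\rho^6W_l/(W_k\tau_0^2)$. Hence
$$d^THd\le-\frac{\mu\tau_0^2}{2P_2\rho^6}\|d\|^2.\tag8$$

On the support of $d$, we have $v_i\ge\sigma_0\tau_0/2=\delta/\nu$, where $\nu=8/(P_3\tau_0)\le1$. Thus $|g_i|/v_i\le\epsilon/v_i^{1+\alpha}\le\nu$. Since $4\alpha\le1+\alpha$, also $\sqrt\epsilon\,v_i^{-2\alpha}\le\sqrt\nu$. Definition 1 now gives $d^THd\ge-2\sqrt\nu\|d\|^2$. For large $P_3$ this contradicts (8). So $y$ is stable and yields a sink. ∎

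### 5.4 The exact exponent

**Theorem 4.** For every rational $\alpha\in[0,1]$,
$$\boxed{\ \beta_2(\alpha)=\omega\max\Big\{\frac32,\frac2{1+\alpha}\Big\}\ }\qquad\text{and}\qquad \omega_1\gamma(\alpha)\le\beta_1(\alpha)\le\omega\gamma(\alpha).$$
For $\alpha\le1/3$, the same statements hold when $f$ is restricted to explicit quadratics.

*Proof.* For the upper bounds, take as states the grid points of Theorem 1. The neighbour of a state is the result of one iteration, or the state itself if that iteration terminates. Compute $\tilde\Psi$ within $\Delta^3/8$ of $\Psi$, and use the objective $\lfloor-8\tilde\Psi/\Delta^3\rfloor$, shifted to be nonnegative.

This objective has $N=O(n^{4/3}\epsilon^{-\gamma(\alpha)})$ values and increases at every nonterminal iteration. The circuits have size $S^{O(1)}$. From a local maximum, one iteration returns a second-order point. Hence $\beta_1(\alpha)\le\beta_2(\alpha)\le\omega\gamma(\alpha)$.

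Conversely, suppose second-order points can be found in time $\epsilon^{-\beta}S^{O(1)}$. Theorem 2 gives $\omega\le\frac23(1+1/q)\beta$. If $\alpha\le1/3$, apply Theorem 3 with a rational $\epsilon\in[\delta^{1+\alpha}/2,\delta^{1+\alpha}]$. This gives $\omega\le\frac{1+\alpha}2(1+1/q)\beta$, using only quadratics. Letting $q\to\infty$ yields $\beta\ge\omega\gamma(\alpha)$.

The first-order parts of Theorems 2 and 3 give the bound with $\omega_1$ in the same way. ∎

**Corollary 1.** Suppose $\omega_1=1$, and let $c>0$. For explicit quadratics on $[0,1]^n$ satisfying (A), with input length $S$:

1. No algorithm finds a point with projected gradient residual at most $\epsilon$ in time $\epsilon^{-2+c}S^{O(1)}$.
2. No algorithm finds a point with complementarity gap $\sum_iv_i|g_i|\le\epsilon$ in time $\epsilon^{-1+c}S^{O(1)}$.

*Proof.* Apply part 1 of Theorem 3 with $\epsilon=\delta$ and $\epsilon=\delta^2$, respectively, and take $q$ large. ∎

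Under this hypothesis, the exponent $2$ of gradient projection is optimal, as is the exponent $1$ of the approximation scheme of Ye (1998). The weaker assumption $\omega_1>3/4$ already prevents the $\epsilon^{-3/2}$ evaluation bounds for the projected gradient from being turned into running-time bounds.

## 6. Conclusion

Improving the exponent $\gamma(\alpha)$ for second-order points, for even one value of $\alpha$, is equivalent to polynomially accelerating all local search. If $\omega>0$, every power $\alpha\ge1/3$ has the same exponent, and each smaller power costs strictly more. The Coleman–Li square root can thus be strengthened to a cube root at no cost in the exponent, and no further.

For first-order points, our bounds coincide when $\omega_1=\omega$. An exact characterisation without that equality remains open.
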